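# K-Stability and the Exact Generalization Error of Wide Neural Networks with Pooling and Constrained Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian stochastic complexity of a non-regular model is governed by the largest pole of its zeta function and by the order of that pole. Aoyagi and Watanabe computed both for the tanh network with one input, by a recursive blowing-up whose length grows with the number of hidden units. We show that, for wide networks, their formula is the simplest case of a general law which comes from K-stability. We consider three layered networks whose units are pooled over a finite group and whose hidden weights lie on the cone over a Fano variety. If this variety is K-polystable, then for every sufficiently large width the pole and its order are obtained exactly by minimizing an explicit piecewise linear function. The minimization takes place on a Weyl chamber of the symmetry group of a single unit, so its dimension does not depend on the width. The result covers convolutional networks with average pooling, any number of outputs, and generic true networks.

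**Key Words:** stochastic complexity, convolutional neural networks, zeta function, resolution of singularities, K-stability

## 1 Introduction

When a neural network has more hidden units than the data require, its true parameters form a singular variety, and the number of parameters no longer measures its complexity. Watanabe [2, 3] showed that the average stochastic complexity for $n$ samples is

$$F(n)=\lambda\log n-(\ell-1)\log\log n+O(1),$$

where $-\lambda$ is the largest pole of a zeta function and $\ell$ is its order.

Aoyagi and Watanabe [1] determined these numbers for $\sum_{m=1}^p a_m\tanh(b_mx)$ with true function zero:

$$\lambda=\frac{p+i^2+i}{4i+2},\qquad i=\lfloor\sqrt p\rfloor, \tag{1}$$

with $\ell=2$ if $p=i^2$ and $\ell=1$ otherwise. They proposed to develop methods that reach other models. Their computation has a notable feature. It produces many poles, but the largest is attached to the first blowing-up, in which all the $b_m$ shrink at a common rate.

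Later work gave exact values for one input or few hidden units (see [4]) and for linear networks (see [5]), and upper bounds for more general tanh networks [6, 7, 8]. For networks with pooling there are generalization bounds, such as [9]. We know of no exact values for wide networks of this kind.

In this paper we explain the feature just mentioned and use it to compute $\lambda$ and $\ell$. We allow pooling over a finite group, and we allow the hidden weights to be constrained to an algebraic cone $X$. Suppose that the projectivization of $X$ is K-polystable, or equivalently that it carries a Kähler–Einstein metric. We prove that, in a wide network, the only degenerations that matter are those in which all redundant units move together under the symmetry group of $X$. The leading pole is therefore that of an integral over this group.

For unconstrained weights the group is an open orbit in a matrix algebra. Thus a prehomogeneous space does control the pole, although the Kullback distance itself lies outside that theory, as observed in [1]. An example shows that the stability assumption cannot be dropped.

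Several ideas in the proof come from complex geometry. The link between determinants of sections and K-stability is due to Berman [10] and Fujita and Odaka [11]. Improving an inequality by a moment condition goes back to Aubin [12], and is used for such determinants in [13]. Our limit of valuations is modelled on that of Blum and Jonsson [14]. The main new step is the Proposition in section 4.4, which removes all error terms at finite width.

Section 2 recalls Bayesian learning theory, and section 3 collects the geometry we need. Section 4 states and proves the Main Theorem.

## 2 Bayesian learning theory

Let the input $x\in\mathbb R^N$ have a continuous density $q(x)$ with compact support. The output $y\in\mathbb R^M$ is modelled as $f(x,w)$ plus standard Gaussian noise, and the true regression function is $f_0$. The Kullback distance is

$$K(w)=\frac12\int|f(x,w)-f_0(x)|^2q(x)\,dx .$$

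For a compactly supported prior $\psi(w)dw$, the zeta function is $J(z)=\int K(w)^z\psi(w)dw$. Its largest pole $-\lambda$ and the order $\ell$ give the expansion of $F(n)$ above, and the Bayesian generalization error is $\lambda/n+o(1/n)$ [2, 3].

We use the equivalent description

$$Z(\varepsilon):=\int_{K(w)\le\varepsilon^2}\psi(w)\,dw\asymp\varepsilon^{2\lambda}\Big(\log\frac1\varepsilon\Big)^{\ell-1}\qquad(\varepsilon\to0). \tag{2}$$

Here $\asymp$ means that the ratio lies between two positive constants. A singular parameter space is treated by pulling everything back to a resolution.

## 3 Resolution of singularities and K-stability

Let $(X',\Delta')$ be a complex log Fano pair of dimension $d$. This means that it is projective and klt, and that $-(K_{X'}+\Delta')$ is ample.

For a prime divisor $E$ on a resolution $\pi:\widetilde X\to X'$, the log discrepancy $A(\mathrm{ord}_E)$ is one plus the coefficient of $E$ in $K_{\widetilde X}-\pi^*(K_{X'}+\Delta')$. The function $A$ extends to real valuations, and we consider only those with $A<\infty$. Centers of valuations are taken to be closed subvarieties.

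The threshold $\mathrm{lct}_x(\mathfrak b)$ of an ideal is the minimum of $A(v)/v(\mathfrak b)$ over divisorial $v$ whose center contains $x$. Its minimum over $x$ is $\mathrm{lct}(\mathfrak b)$. Thresholds are lower semicontinuous in the point and in the generators. We also use inversion of adjunction, multiplier ideals $\mathcal J$ and Nadel vanishing [15, 16].

Fix a very ample $\mathcal H$ with $-(K_{X'}+\Delta')\sim_{\mathbb Q}c_0\mathcal H$, and put $\mathcal R_m=H^0(X',m\mathcal H)$. For a decreasing family of subspaces $\mathcal F^t\subset\mathcal R_m$, put

$$S_m(\mathcal F)=\frac{c_0}{m\dim\mathcal R_m}\int_0^\infty\dim\mathcal F^t\,dt .$$

A valuation $v$ gives the family $\mathcal F_v^t=\{s:v(s)\ge t\}$, and we write $S_m(v)=S_m(\mathcal F_v)$.

The pair is *K-polystable* if all normal test configurations have non-negative Futaki invariant, and only products have invariant zero. This is equivalent to the existence of a weak Kähler–Einstein metric [17, Theorem 1.6]. The following results are known.

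**Theorem 1**

(1) [14] There is $C_0$ such that $v(s)\le C_0mA(v)$ for all $0\ne s\in\mathcal R_m$. The limit $S(v)=\lim S_m(v)$ exists, and $S_m(v)\le(1+o(1))S(v)$ uniformly in $v$.

(2) [18, 19] Let $(\mathfrak b_t)$ be a graded family of nonzero ideals with $\mathrm{lct}(\mathfrak b_t)\le1/t$ for all $t$. Then there is a quasi-monomial valuation $v$ with $A(v)\le1$ and $v(\mathfrak b_t)\ge t$ for all $t$.

(3) If the pair is K-polystable, then $S(v)\le A(v)$ for all $v$ (see [17, Theorem 2.9]), and its automorphism group is reductive [20].

(4) [17, 21] If moreover $S(v)=A(v)$ for a nontrivial quasi-monomial $v$, then there is a nontrivial one-parameter subgroup of $\mathrm{Aut}(X',\Delta')$ such that the center of $v$ is the closure of the set of limits of general points.

We indicate how (4) is read off from the references. By [17, Theorem 1.1 and the proof of Theorem 5.1], the divisorial valuations near $v$ in its minimal rational cone also satisfy $S=A$. They have the same center as $v$. Each defines a special test configuration with Futaki invariant zero [21, Theorem 4.1], which must be a product.

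We also need a lower bound for $S_m$. Estimates of this kind appear in [14, §5] and [22, §5]. We include a proof.

**Lemma 1** We have $S_m(v)\ge S(v)-o(1)$, uniformly over divisorial $v$ with $A(v)\le1$.

**Proof** Choose general $H_1,\dots,H_d\in|\mathcal H|$ and a point of their intersection. Let $\nu$ be the $\mathbb Z^d$-valued valuation of the resulting flag.

Suppose that $D$ is an effective $\mathbb Q$-Cartier divisor and that $(l-d)\mathcal H-D-K_{X'}-\Delta'$ is ample. We claim that $\mathcal O(l\mathcal H)\otimes\mathcal J(\Delta'+D)$ has a section $s$ with $\nu(s)=\lfloor\nu(D)\rfloor$.

We prove this for all projective klt pairs by induction on $d$. For curves it follows from Riemann–Roch. In general, write $D=eH_1+D'$, where $D'$ does not contain $H_1$. Induction gives a section of $(l-\lfloor e\rfloor)\mathcal H$ on $H_1$ which lies in the multiplier ideal of $(\Delta'+D')|_{H_1}$. By Nadel vanishing it lifts to the adjoint ideal of $\Delta'+D'$ along $H_1$. That ideal is contained in $\mathcal J(\Delta'+D'+(e-\lfloor e\rfloor)H_1)$. Multiplying by the $\lfloor e\rfloor$-th power of the equation of $H_1$ proves the claim.

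Apply the claim with $l=m+d$ and $D=(m/j)\,\mathrm{div}(s')$, where $s'\in\mathcal F_v^{jt}\mathcal R_j$. The resulting sections satisfy $v(s)\ge mt-1$.

Put $b(t)=\lim j^{-d}\dim\mathcal F_v^{jt}\mathcal R_j$. For almost all $t$ with $b(t)>0$, the points $\nu(s')/j$ are dense in a convex body of volume $b(t)$ [14, §2]. The unit cubes based at the points $\lfloor m\nu(s')/j\rfloor$ cover $m$ times this body. Sections with distinct values of $\nu$ are independent, so

$$\dim\mathcal F_v^{mt-1}\mathcal R_{m+d}\ge m^db(t).$$

Now integrate over $t\ge1/m$, and use $S(v)=c_0\int_0^\infty b(t)\,dt/b(0)\le c_0C_0$. Q.E.D.

## 4 The learning curve of a network with pooling and constrained weights

Let $X\subset\mathbb C^N$ be an irreducible $d$-dimensional cone defined by real homogeneous equations. Assume that $X$ spans $\mathbb C^N$, has a smooth real point, and is normal and Gorenstein with rational singularities.

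Its smooth locus carries a nowhere vanishing real algebraic $d$-form $\omega$, homogeneous of some degree $\kappa$. The projectivization $Y=\mathbb P(X)$ is a Fano variety with $-K_Y=\mathcal O(\kappa)$, and $1\le\kappa\le d$. Let $\mu=|\omega|$ be the induced measure on $X(\mathbb R)$. It is finite on bounded sets and vanishes on proper subvarieties. Unconstrained weights correspond to $X=\mathbb C^N$, $\kappa=N$ and Lebesgue measure.

Let $G\subset GL(N,\mathbb R)$ be a finite group preserving $X$. The network is

$$f(x,w)=\sum_{m=1}^pa_m\sum_{\gamma\in G}\tanh(\gamma b_m\cdot x),\qquad a_m\in\mathbb R^M,\quad b_m\in X(\mathbb R).$$

We assume $-1\notin G$, since otherwise $f=0$. Put $\Gamma=G\times\{\pm1\}$.

The true function $f_0$ is such a network with $p_0\ge0$ units $(a_i^*,b_i^*)$. We assume that $a_i^*\ne0$ and that the $b_i^*$ are smooth points with distinct free $\Gamma$-orbits. The prior is $\psi(w)\prod da_m\,d\mu(b_m)$. Here $\psi$ is smooth and compactly supported, and is positive at the point formed by the true units and $p-p_0$ zero units.

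Assume that $Y$ is K-polystable. A point counts as K-polystable.

Let $L$ be the identity component of the group of real linear automorphisms of $X$ that commute with $G$, and let $\mathfrak l$ be its Lie algebra. By Theorem 1(3) and [23], we may choose coordinates so that $G\subset O(N)$ and $L$ is stable under transposition. Let $\mathfrak a\subset\mathfrak l$ be a maximal abelian space of symmetric matrices, and let $\mathfrak a^+$ be a closed Weyl chamber. Both contain the identity matrix $1$.

We use the following linear forms on $\mathfrak a$.

- $\rho$ is the sum of the positive roots, with multiplicities.
- $\chi$ is defined by $(e^\xi)^*\omega=e^{\chi(\xi)}\omega$. Thus $\chi(1)=\kappa$.
- $\alpha_1,\alpha_2,\dots$ are the weights of the space $V$ of odd $G$-invariant real polynomials on $X$. Thus $V$ has a homogeneous basis $\phi_i$ with $\phi_i(e^\xi b)=e^{\alpha_i(\xi)}\phi_i(b)$.

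With $t_+=\max(t,0)$, put

$$\Psi_p(\xi)=p\chi(\xi)-\rho(\xi)+M\sum_i\big(1-\alpha_i(\xi)\big)_+ . \tag{3}$$

**Main Theorem**

*Assume that $Y$ is K-polystable, and fix $G$, $M$ and $f_0$. For all sufficiently large $p$, the function $\Psi_p$ attains its minimum $\Lambda(p)$ over $\mathfrak a^+$ on a compact polytope $\Pi(p)$, and*

$$\lambda=\frac{p_0(M+d)+\Lambda(p-p_0)}2,\qquad \ell=1+\dim\Pi(p-p_0).$$

In the following examples we take $p_0=0$.

**Example 1** Suppose that $\mathfrak a=\mathbb R\cdot1$. This holds if $X=\mathbb C^N$ and $G$ is irreducible over $\mathbb R$, as for pooling over the rotations of a cube. It also holds if $Y$ is K-stable.

Let $h_j$ be the dimension of the part of $V$ of degree $j$. Let $k$ be the least integer with $M\sum_{j\le k}jh_j>p\kappa$. Then

$$\lambda=\frac{p\kappa+M\sum_{j<k}(k-j)h_j}{2k}.$$

We have $\ell=2$ if $p\kappa=M\sum_{j<k}jh_j$, and $\ell=1$ otherwise. For $N=M=1$ this is (1).

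**Example 2** For circular convolution with average pooling, $X=\mathbb C^N$ and $G=\mathbb Z/N$ acts by shifts. The group $L$ consists of Fourier multipliers, and

$$2\lambda=\min_{\xi_j=\xi_{-j}>0}\Big\{p\sum_{j\in\mathbb Z/N}\xi_j+M\sum_\alpha(1-\alpha\cdot\xi)_+\Big\}.$$

Here $\alpha\in\mathbb Z_{\ge0}^N$ runs over the vectors with $|\alpha|$ odd and $\sum j\alpha_j\equiv0\pmod N$.

A common shrinking rate is usually not optimal, even for $N=2$. In that case $\alpha=(i,j)$ with $i$ odd and $j$ even. For $k=2m+1$, both $\sum_{i+j<k}(i-j)$ and $\sum_{i+j=k}(j-i)_+$ equal $m(m+1)/2$. Hence $0$ is a subgradient at $\xi_0=\xi_1=1/k$ for at most one $p$, and it is never a subgradient between these points.

**Example 3** Homogeneous Fano varieties are Kähler–Einstein. So the theorem applies, with or without pooling, to unconstrained weights, to square weight matrices of rank one, and to weights on a nondegenerate indefinite quadratic cone with $N\ge3$.

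We now fix the notation for the proof. Let $\bar X\subset\mathbb P^N$ be the closure of $X$, with divisor at infinity $Y_\infty=\{z_0=0\}$. Put

$$\Delta=(1-\kappa/d)Y_\infty,\qquad \kappa'=\kappa(d+1)/d .$$

Then $-(K_{\bar X}+\Delta)\sim_{\mathbb Q}\mathcal O(\kappa')$. The pair $(\bar X,\Delta)$ is K-polystable because $Y$ is [24, Proposition 2.11]. Its crepant quotient $(X',\Delta')$ by the finite group $\Gamma$ is then K-polystable as well [25, Theorem 1.2]. Restricting a valuation from $\bar X$ to $X'$ preserves $A$.

Choose $r$ so that $\mathcal O(r)$ descends to a very ample $\mathcal H$ on $X'$. Then $c_0=\kappa'/r$, and $\mathcal R_m$ consists of the $\Gamma$-invariant polynomials of degree at most $mr$.

We view the elements of $V_{\le k}$, the part of $V$ of degree at most $k$, as sections of $\mathcal O(k)$. Put

$$h(k)=\dim V_{\le k},\qquad P_k=kh(k)/\kappa' .$$

Multiplication by $\phi_1$ maps invariants into $V$ and maps $V$ into invariants. Hence $h(k)\sim h_0k^d$ for some $h_0>0$. For $m=\lceil(k+\deg\phi_1)/r\rceil$, it also gives an embedding that lowers no valuation:

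$$V_{\le k}\otimes\mathbb C\hookrightarrow\mathcal R_m,\qquad \dim\mathcal R_m\sim h(k),\qquad m\dim\mathcal R_m/c_0\sim P_k. \tag{4}$$

Part 1 of the proof shows that a certain integral converges once the action of $L$ has been factored out. Part 2 evaluates the remaining integral over $L$. Unnumbered constants $C$ may depend on $k$ and $p$.

**Proof of Main Theorem: Part 1**

### 4.1 Step 1: Balanced configurations

Let $\Xi$ be the set of Hermitian elements of $\mathfrak l\otimes\mathbb C$ of operator norm one. The form $\chi$ extends to $\mathfrak l\otimes\mathbb C$. On a Hermitian element it depends only on the real part, because it vanishes on the Lie algebra of the compact group $L\cap O(N)$.

If $\xi\ne0$ is positive semidefinite, then $\chi(\xi)>0$. To see this we may take $\xi$ real. As $t\to\infty$, the image of the unit ball of $X(\mathbb R)$ under $e^{-t\xi}$ decreases to a null set, so $e^{-t\chi(\xi)}\to0$. It follows that

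$$\kappa\,\xi_{\min}\le\chi(\xi)\le\kappa\,\xi_{\max},$$

where $\xi_{\min}$ and $\xi_{\max}$ are the extreme eigenvalues.

Put $\xi_-=\min(0,\xi_{\min})$. The function $\chi(\xi)/(4\kappa)-\xi_-$ is therefore positive on $\Xi$. Let $3\theta$ be its minimum. Taking $\xi=1$ gives $\theta\le1/12$.

On $\bar X$ define

$$H_\xi([z_0:z])=\frac{z^*\xi z}{|z_0|^2+|z|^2},\qquad Q_\xi=\{H_\xi\ge\xi_-+\theta\}.$$

Let $\Omega$ be the set of $y\in X(\mathbb R)^p$ such that

$$\Big|\frac1p\sum_mH_\xi(y_m)-\frac{\chi(\xi)}{4\kappa}\Big|\le\theta\quad\text{for all }\xi\in\Xi. \tag{5}$$

It is invariant under $L\cap O(N)$. Write $\langle b\rangle=(1+|b|^2)^{1/2}$. Every $y\in\Omega$ has the following two properties.

(Ω1) At most $p/2$ of the points satisfy $\langle y_m\rangle\ge2$.

(Ω2) For each $\xi\in\Xi$, at least $\theta p/2$ of the points lie in $Q_\xi$.

The first follows from (5) with $\xi=1$. The second holds because $H_\xi-\xi_-$ takes values in $[0,2]$ and has mean at least $2\theta$.

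**Lemma 2** Let $p\ge2N$. There is $c>0$ such that, for almost every $b\in X(\mathbb R)^p$, the set $\{g\in L:g^{-1}b\in\Omega\}$ has Haar measure at least $c$.

**Proof** We use the argument of Kempf and Ness [26]. For almost every $b$, any $N$ of the $b_m$ are linearly independent. For symmetric $\xi\in\mathfrak l$ we then have

$$\sum_m\log\langle e^\xi b_m\rangle-\frac{p\chi(\xi)}{4\kappa}\ge(p-N)(\xi_{\max})_+-\frac{p\chi(\xi)}{4\kappa}-C(b).$$

The homogeneous part of the right side is positive for $\xi\ne0$. So the left side, which is a function on $(L\cap O(N))\backslash L$, attains its minimum at some $e^\xi=g_0^{-1}$.

Differentiating there shows that the left side of (5) vanishes at $y=g_0^{-1}b$, for all real symmetric elements. Imaginary parts contribute nothing at real points, so it vanishes on all of $\Xi$. Since $\bar X$ and $\Xi$ are compact, a fixed neighborhood of the identity of $L$ maps every such $y$ into $\Omega$. Q.E.D.

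### 4.2 Step 2: Nearly extremal valuations

**Lemma 3** Given $m_0$ and $\vartheta>0$, there is $c>0$ such that the following holds for all large $m$. Let $v$ be a valuation, let $0\ne u\in\mathcal R_{m_0}$, and let $\mathcal F^t\subset\mathcal F_v^t$ be a decreasing family in $\mathcal R_m$. Suppose that for every $t>0$ there is a valuation $v'$ with

$$A(v')\le2,\qquad v'\ge t\text{ on }\mathcal F^t,\qquad v'(u)\le v(u)-\vartheta .$$

Then $S_m(\mathcal F)\le S_m(v)-c$.

**Proof** Write $m=em_0+l$, where $e$ and $l$ are at least fixed positive multiples of $m$ and $2C_0l\le e\vartheta/2$. By Theorem 1(1), every nonzero element of $u^e\mathcal R_l$ satisfies $v\ge ev(u)$ and $v'\le ev(u)-e\vartheta/2$. So, for $t$ in an interval of length $e\vartheta/2$, this space lies in $\mathcal F_v^t$ and meets $\mathcal F^t$ only in $0$. Its dimension is at least a fixed fraction of $\dim\mathcal R_m$. Q.E.D.

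**Lemma 4** Let $\varphi_i$ be linearly independent elements of $V_{\le k}$, and let $v$ range over divisorial valuations of $\bar X$ with $A(v)\le1$. The following hold uniformly in the $\varphi_i$ and $v$.

(a) $\sum v(\varphi_i)\le(1+o(1))P_k$ as $k\to\infty$.

(b) There is $\eta\in(0,1/4)$ with the following property for large $k$. If $t_i\ge0$ and $\sum t_i\ge(1-2\eta)P_k$, then there is $\xi\in\Xi$ such that $Q_\xi$ is disjoint from the center of every $v$ satisfying $v(\varphi_i)\ge t_i$ for all $i$.

(c) For every $E>0$ there is $\tau\in(0,1)$ such that, for large $k$, we have $\min_i v(\varphi_i)<k/E$ whenever there are at least $(1-\tau)h(k)$ of the $\varphi_i$.

**Proof** Statement (a) follows from (4) and Theorem 1(1), (3).

For (c), we may assume that $E$ is large. Take $m$ as in (4), take $u\in\mathcal R_1$ with $v(u)=0$, and put $l=\lfloor k/(2C_0E)\rfloor$. Nonzero elements of $u^{m-l}\mathcal R_l$ have $v<k/E$. For small $\tau$, a dimension count shows that this space meets the image of the span of the $\varphi_i$ nontrivially. This proves (c).

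Suppose that (b) fails. Then there are $k_j\to\infty$ and data $(\varphi_i,t_i)$ with $\sum t_i\ge(1-o(1))P_{k_j}$ for which no $\xi$ works. Call $v$ *admissible* at stage $j$ if $v(\varphi_i)\ge t_i$ for all $i$. Let $m_j$ be given by (4). Any two admissible valuations $v,v'$ satisfy

$$S_{m_j}(\mathcal F_v\cap\mathcal F_{v'})\ge1-o(1). \tag{6}$$

Choose an admissible $v_j$ at each stage. By (6) and Theorem 1, $S(v_j)\to1$.

*The limit filtration.* For each $m$, choose an orthonormal basis of $\mathcal R_m$ adapted to $v_j$. The values of $v_j$ on this basis lie in $[0,C_0m]$. After a diagonal argument, the bases and the values converge for every $m$. The limits define a filtration $\mathcal F$ with

$$\mathcal F^t\mathcal R_m=\{\lim s_j:\ s_j\in\mathcal R_m,\ \liminf v_j(s_j)\ge t\}.$$

This description shows that $\mathcal F$ is multiplicative. By Lemma 1,

$$S_m(\mathcal F)=\lim_jS_m(v_j)\ge1-o(1).$$

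The base ideals of $\mathcal F^t\mathcal R_m$ increase with $m$, so they stabilize at an ideal $\mathfrak b_t$. These form a graded family of nonzero ideals. Semicontinuity gives $\mathrm{lct}(\mathfrak b_t)\le1/t$.

By Theorem 1(2), there is a quasi-monomial $v_\infty$ with $A(v_\infty)\le1$ and $\mathcal F\subset\mathcal F_{v_\infty}$. Theorem 1(3) now gives

$$S(v_\infty)=A(v_\infty)=1,\qquad S_m(v_\infty)-S_m(\mathcal F)\to0. \tag{7}$$

*The center of $v_\infty$.* Take the one-parameter subgroup given by Theorem 1(4). The map $\bar X\to X'$ is étale outside the singular locus of $X'$ and the support of $\Delta'$. Hence a finite cover of this subgroup lifts to $\bar X$ and commutes with $\Gamma$.

The lift acts linearly on $H^0(\bar X,\mathcal O(1))^*=\mathbb C\oplus\mathbb C^N$. It preserves the two summands because it commutes with $-1$. After a twist it has the form $1\oplus t^\zeta$, with $0\ne\zeta\in\mathfrak l\otimes\mathbb C$. The limits of general points lie in the lowest eigenspace of $0\oplus\zeta$, which is $\Gamma$-invariant.

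Consider the parabolic subgroup that fixes the increasing eigenspace filtration of $\zeta$. Under this subgroup, $\zeta$ is conjugate to a Hermitian element, which we rescale to $\xi\in\Xi$. The lowest eigenspace is unchanged, and $H_\xi=\xi_-$ on it. So $Q_\xi$ is disjoint from the preimage of the center of $v_\infty$.

*The contradiction.* This $\xi$ does not work at any stage. So there are admissible $v'_j$ whose centers meet $Q_\xi$. After passing to a subsequence, their centers on $X'$ contain points $x_j\to x$, where $x$ is outside the center of $v_\infty$.

We claim that $\mathrm{lct}_x(\mathfrak b_t)>2/t$ for some $t$. Otherwise, for every $t$ there is $v'$ whose center contains $x$, with $A(v')\le2$ and $v'(\mathfrak b_t)\ge t$. Choose a section $u$ that vanishes on the center of $v_\infty$ but not at $x$. Then $v'(u)=0<v_\infty(u)$, and Lemma 3 contradicts (7).

Replacing $t$ by a multiple, we may assume that $t>2$. For large $m_0$, a general $u\in\mathcal F^t\mathcal R_{m_0}$ then has $\mathrm{lct}_x(u)>2/t$. Write $u=\lim u_j$ with $v_j(u_j)>3t/4$ for large $j$. By semicontinuity, $\mathrm{lct}_{x_j}(u_j)>2/t$, and so $v'_j(u_j)<t/2$. Lemma 3 with $\vartheta=t/4$ gives

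$$S_{m_j}(\mathcal F_{v_j}\cap\mathcal F_{v'_j})\le1+o(1)-c .$$

This contradicts (6). Q.E.D.

### 4.3 Step 3: Uniform volume estimates

Put $\bar\mu=\langle b\rangle^{-\kappa'}\mu$. The form $\omega$ has a pole of order $\kappa+1$ along $Y_\infty$. So, near infinity, $\bar\mu$ is comparable to $|z_0|^{-(1-\kappa/d)}$ times the measure of a local generator of $K_{\bar X}$. It is thus the finite measure on $\bar X(\mathbb R)$ attached to the pair $(\bar X,\Delta)$.

For a section $\varphi$ of $\mathcal O(k)$, write $\|\varphi\|(b)=|\varphi(b)|/\langle b\rangle^k$.

**Lemma 5** Let $s_i(u)$ be finitely many real sections of powers of $\mathcal O(1)$, depending polynomially on $u\in\mathbb R^D$. Suppose that the ideal generated by the $s_i(u_0)$ has threshold greater than $c>0$ at every point of a compact set $Q\subset\bar X(\mathbb R)$. Then, uniformly for $u$ near $u_0$ and $t>0$,

$$\bar\mu\{x\in Q:\max_i\|s_i(u)\|(x)\le t\}\le Ct^c .$$

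**Proof** Put $\Phi(u,x)=\max_i\|s_i(u)\|(x)$. Choose $c'>c$ below all these thresholds, and choose $m$ with $c'-D/m\ge c$.

On $\bar X^m$, the product of the $m$ pulled back ideals, with exponent $c'$, is klt along $Q^m$. By inversion of adjunction, the same holds on $\mathbb C^D\times\bar X^m$ along $\{u_0\}\times Q^m$. On a real log resolution, the measure $\prod_j\Phi(u,x_j)^{-c'}du\,d\bar\mu^m$ is therefore locally a monomial with exponents greater than $-1$. Hence

$$\int_{u\text{ near }u_0}\Big(\int_Q\Phi(u,x)^{-c'}d\bar\mu\Big)^mdu<\infty .$$

Let $B$ be the measure that we wish to bound. Since $\Phi$ is Lipschitz in $u$, we have $\Phi(u',x)\le Ct$ on the same set of $x$ whenever $|u'-u|\le t$. For small $t$ this gives $t^D(Bt^{-c'})^m\le C$, as required. For the other $t$ the bound is trivial. Q.E.D.

Fix a Euclidean norm on $V_{\le k}$. For an orthonormal system $(\varphi_i)$ and numbers $\sigma_i>0$, put

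$$\Sigma=\{x\in\bar X(\mathbb R):\|\varphi_i\|(x)\le\sigma_i\text{ for all }i\},$$

$$\sigma_-=\prod_i\min(1,\sigma_i),\qquad\sigma_+=\prod_i\max(1,\sigma_i).$$

**Lemma 6** Fix $\delta\in(0,1)$ and $E>0$, and let $k$ be large. The following hold with $C$ independent of $(\varphi_i)$ and $(\sigma_i)$.

(a) $\bar\mu(\Sigma)\le C\sigma_-^{(1-\delta)/P_k}$.

(b) There is $\xi\in\Xi$ with $\bar\mu(\Sigma\cap Q_\xi)\le C\sigma_-^{(1+\eta)/P_k}$.

(c) If at least $(1-\tau)h(k)$ of the $\sigma_i$ are at most $\sigma$, then $\bar\mu(\Sigma)\le C\sigma^{E/k}$.

**Proof** Statement (c) follows from Lemmas 4(c) and 5, because orthonormal systems form a compact set.

For (a) and (b) we may assume that $\sigma_-<1$. Write $\min(1,\sigma_i)=\sigma_-^{t_i}$, so that $\sum t_i=1$. The pairs $((\varphi_i),(t_i))$ form a compact set, so it suffices to work near one pair.

Choose rational $t'_i\ge0$ whose sum is close to $1$, with $t'_i<t_i$ if $t_i>0$ and $t'_i=0$ otherwise. For all nearby pairs,

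$$\Sigma\subset\Big\{\max_{t'_i>0}\|\varphi_i\|^{1/t'_i}\le\sigma_-\Big\}.$$

By Lemma 4(a), the threshold of the system $(\varphi_i^{1/t'_i})$ exceeds $(1-\delta)/P_k$ everywhere. Now apply Lemma 4(b) to the multiple of $(t'_i)$ whose sum is $(1-2\eta)P_k$. It gives $\xi$ such that the threshold on $Q_\xi$ is at least

$$\frac{\sum t'_i}{(1-2\eta)P_k}>\frac{1+\eta}{P_k}.$$

After clearing denominators, Lemma 5 proves both bounds. Q.E.D.

### 4.4 Step 4: The integral over balanced configurations

For a subspace $U\subset V_{\le k}$, let $\Phi_U(b)$ be the vector of values of an orthonormal basis of $U$. Put

$$D_U(y)=\max_{|I|=\dim U}\big|\det(\Phi_U(y_m))_{m\in I}\big| .$$

**Proposition** There is $\delta>0$ such that, for all large $k$,

$$\int_\Omega D_U(y)^{-M}d\mu^p(y)<\infty$$

whenever $\dim U\ge(1-\delta)h(k)$ and $|p/(MP_k)-1|\le\delta$.

**Proof** Put $\beta=\theta\eta/16$ and $E_1=(\kappa'+1)/\beta$. Take $\tau$ from Lemma 4(c) for $E=2(E_1+\kappa')$, and put $C_1=2E/(\tau\kappa')$. We choose $\delta$ small in terms of these constants, and then $k$ large. In particular $h':=\dim U\le\kappa'P_k/k\le\delta p$.

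For a given $y$, choose $I$ to maximize the *weighted* determinant

$$D'=\big|\det(\langle y_m\rangle^{-\kappa-1}\Phi_U(y_m))_{m\in I}\big| .$$

It is positive almost everywhere. By symmetry we may assume that $I=\{1,\dots,h'\}$. We have $D_U\ge D'\prod_{m\in I}\langle y_m\rangle^{\kappa+1}$, and $\langle b\rangle^{-M(\kappa+1)}$ is $\mu$-integrable.

So it suffices to fix $y_1,\dots,y_{h'}$ and to prove that the measure $B$ of the possible remaining points satisfies

$$B\le C(D')^M. \tag{8}$$

By maximality and Cramer's rule, each remaining weighted vector is a combination of the chosen ones, with coefficients of size at most one. The singular value decomposition then gives an orthonormal basis $\varphi_i$ of $U$ and numbers $\sigma_i$ with $\sigma_+\sigma_-\asymp D'$, such that every remaining point lies in

$$\Sigma'=\{b:|\varphi_i(b)|\le\sigma_i\langle b\rangle^{\kappa+1}\text{ for all }i\}.$$

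Put $s=\sigma_+^{1/P_k}\ge1$ and $t=\sigma_-^{1/P_k}\le1$. For $R=1,2,4,\dots$, let $\Sigma_R$ be the part of $\Sigma'$ where $R\le\langle b\rangle<2R$. On this set,

$$\|\varphi_i\|\le\sigma_iR^{\kappa+1-k}\le\sigma_i,\qquad \mu\le CR^{\kappa'}\bar\mu .$$

Lemma 6(a) and (b), applied to the $\sigma_i$, give one $\xi$ such that for all $R$

$$\mu(\Sigma_R)\le CR^{\kappa'}t^{1-\delta},\qquad \mu(\Sigma_R\cap Q_\xi)\le CR^{\kappa'}t^{1+\eta}. \tag{9}$$

Next apply Lemma 6(a) to the numbers $\sigma_iR^{\kappa+1-k}$. Since $(k-\kappa-1)h'/P_k\ge(1-\delta)^2\kappa'$, we get

$$\mu(\Sigma_R)\le CR^{3\delta\kappa'}(st)^{1-\delta}. \tag{10}$$

At most $\tau h(k)/2$ of the $\sigma_i$ exceed $\sigma_+^{2/(\tau h(k))}$. For $\delta\le\tau/2$, Lemma 6(c) therefore gives

$$\mu(\Sigma_R)\le CR^{-E_1}s^{C_1}. \tag{11}$$

Take geometric means of (9) and (11), with weight $\beta$ on (11), and sum over $R$. The result is

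$$\mu(\Sigma')\le Cs^{C_1}t^{(1-\beta)(1-\delta)},\qquad\mu(\Sigma'\cap Q_\xi)\le Cs^{C_1}t^{(1-\beta)(1+\eta)}.$$

By (Ω2), at least $\theta p/4$ of the remaining points lie in $Q_\xi$. For small $\delta$ we have $(1-\beta)(1-2\delta+\theta\eta/4)\ge1+\theta\eta/8$. Hence

$$B\le C\big(s^{C_1}t^{1+\theta\eta/8}\big)^p. \tag{12}$$

Next take the geometric mean of (10) and (11), with weight $4\delta\kappa'$ on (11), and sum over $R$. This gives

$$\mu(\Sigma')\le Cs^{1+C_2\delta}t^{1-C_2\delta}.$$

By (Ω1), all but at most $p/2$ of the remaining points lie in $\Sigma_1$, and $\mu(\Sigma_1)\le Ct^{1-\delta}$ by (9). Hence

$$B\le C\big(s^{2/3}t^{1-C_3\delta}\big)^p. \tag{13}$$

The constants $C_2$ and $C_3$ depend only on $C_1$ and $\kappa'$.

Finally, take the geometric mean of (12) and (13), with weight $1/(6C_1)$ on (12):

$$B\le C\big(s^{5/6}\,t^{1+\theta\eta/(48C_1)-C_3\delta}\big)^p .$$

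For small $\delta$, the right side is at most $C(st)^{MP_k}\asymp(D')^M$. This proves (8). Q.E.D.

**Proof of Main Theorem: Part 2**

Three more lemmas give the case $f_0=0$. For $\phi\in V$, put

$$Z_\phi(w)=\sum_ma_m\phi(b_m)-\sum_ia_i^*\phi(b_i^*).$$

The first lemma is the reduction to a polynomial ideal that is used in [1, 4].

**Lemma 7** For fixed $p$ and all large $k_1$, we have $K\asymp\sum_{\deg\phi_i\le k_1}|Z_{\phi_i}|^2$ on compact sets.

**Proof** All odd Taylor coefficients of $\tanh$ are nonzero. So the Taylor coefficients in $x$ of $f-f_0$ span the same space as the $Z_\phi$. Take $k_1$ so large that the components of the listed $Z_{\phi_i}$ generate the ideal of all of them.

Along an analytic arc $w(t)$, either $f-f_0$ vanishes identically, or it equals $t^e(f_e(x)+O(t))$ with $f_e$ analytic and nonzero. In the first case both sides vanish. In the second case both vanish to order exactly $2e$. The curve selection lemma gives the assertion. Q.E.D.

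Put $k_*=(\kappa'p/(Mh_0))^{1/(d+1)}$. For a fixed $\delta'\in(0,1)$, let

$$\mathcal U=\{\xi\in\mathfrak a:\|k_*\xi-1\|\le\delta'\}.$$

**Lemma 8** As $p\to\infty$, we have $\Psi_p\asymp k_*^d$ on $\mathcal U$. There is $c_1>0$ such that, for large $p$, we have $\Psi_p\ge(1+c_1)\Psi_p(1/k_*)$ on $\partial\mathcal U$.

**Proof** A positive definite $\xi\in\mathfrak a$ defines a weight valuation centered at the vertex of $X$, with log discrepancy $\chi(\xi)$. Let $\mathrm{vol}(\xi)$ be its volume, normalized by $\mathrm{vol}(1)=1$.

The module $V$ has rank one over the ring of $\Gamma$-invariants. Hence the number of $i$ with $\alpha_i(\xi)\le t$ is asymptotic to $h_0\mathrm{vol}(\xi)t^d$. It follows that

$$\frac{\Psi_p(\xi/k_*)}{Mh_0k_*^d}\longrightarrow\frac d{d+1}\cdot\frac{\chi(\xi)}\kappa+\frac{\mathrm{vol}(\xi)}{d+1}.$$

The convergence is locally uniform, by convexity.

Since $Y$ is K-semistable, the degree valuation minimizes the normalized volume of the cone [27]. The minimizer is unique up to scaling [28]. Thus $(\chi(\xi)/\kappa)^d\mathrm{vol}(\xi)\ge1$, with equality only for scalar $\xi$. By the inequality of arithmetic and geometric means, the limit above is at least $1$, with equality only at $\xi=1$. Q.E.D.

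For $\xi\in\mathcal U$, the index set $\mathcal A=\{i:\alpha_i(\xi)<1\}$ contains all $i$ with $\deg\phi_i<k_*/(1+\delta')$. It contains no $i$ with $\deg\phi_i\ge k:=\lceil k_*/(1-\delta')\rceil$.

Fix $\delta'$ so small that, for large $p$, the Proposition applies to each of the finitely many spaces $U_{\mathcal A}=\mathrm{span}\{\phi_i:i\in\mathcal A\}$ obtained in this way. Define

$$\Psi'_p=p\chi-\rho+M\max_{\mathcal A}\sum_{i\in\mathcal A}(1-\alpha_i).$$

This function is convex and piecewise linear. It is at most $\Psi_p$, and it equals $\Psi_p$ on $\mathcal U$.

By Lemma 8 and convexity, the two functions have the same minimum $\Lambda(p)$ on $\mathfrak a^+$, attained on the same polytope $\Pi(p)\subset\mathcal U$. Moreover,

$$\Psi'_p\ge(1+c_1)\Lambda(p)\quad\text{outside }\mathcal U. \tag{14}$$

We also have $\Lambda(p)\to\infty$. Since $0<\chi=O(1/k_*)$ on $\mathcal U$,

$$0\le\Lambda(p+1)-\Lambda(p)\to0. \tag{15}$$

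**Lemma 9** Let $f_0=0$ and let $p$ be large. With $T=\log(1/\varepsilon)$, we have

$$Z(\varepsilon)\asymp\varepsilon^{\Lambda(p)}T^{\dim\Pi(p)} .$$

A region in which all the $b_m$ stay away from $0$ contributes at most $C\varepsilon^{(1+c_1)\Lambda(p)}T^N$.

**Proof** Let $\Theta(b)$ be the integral of $\psi$ over the $a$ with $K(a,b)\le\varepsilon^2$. Then $Z=\int\Theta\,d\mu^p$.

Write $g\in L$ as $oe^{-\xi}o'$, with $o,o'\in L\cap O(N)$ and $\xi\in\mathfrak a^+$. The map $y\mapsto gy$ has Jacobian $e^{-p\chi(\xi)}$ with respect to $\mu^p$. The Haar density is the product of $\sinh\alpha(\xi)$ over the positive roots $\alpha$, with multiplicities. It is at most $e^{\rho(\xi)}$, and it is comparable to $e^{\rho(\xi)}$ away from the walls.

*Upper bound.* Lemma 2 and Fubini's theorem give

$$Z\le C\int_Le^{-p\chi(\xi)}\int_\Omega\Theta(gy)\,d\mu^p(y)\,dg .$$

Suppose that $b=gy$ and $K\le\varepsilon^2$. Lemma 7 shows that $|Z_\phi|\le C\varepsilon$ for the polynomials $\phi=\phi_i\circ o^{-1}$. That is,

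$$\Big|\sum_ma_m\phi_i(o'y_m)\Big|\le C\varepsilon e^{\alpha_i(\xi)}. \tag{16}$$

Integrate first over the $a_m$ that belong to a maximal minor. For each $\mathcal A$ we obtain

$$\Theta(gy)\le CD_{U_{\mathcal A}}(o'y)^{-M}\prod_{i\in\mathcal A}\big(\varepsilon e^{\alpha_i(\xi)}\big)^M .$$

For each $\xi$, choose the best $\mathcal A$ and apply the Proposition. This gives

$$Z\le C\int_{\mathfrak a^+}\exp\big(-T\Psi'_p(\xi/T)\big)\,d\xi. \tag{17}$$

Convexity and piecewise linearity give $\Psi'_p\ge\Lambda(p)+c\,\mathrm{dist}(\cdot,\Pi(p))$ on $\mathfrak a^+$. The upper bound follows.

If all the $b_m$ stay away from $0$, then (Ω1) shows that $\|g\|$ is bounded below. So $\xi_{\min}\le C$, and $\xi/T\notin\mathcal U$ for large $T$. The last assertion of the lemma follows from (14) and (17).

*Lower bound.* Let $\Omega_0$ be a compact set of configurations, of positive measure, on which $y_1,\dots,y_N$ are independent. The Haar measure of $\{g:g^{-1}b\in\Omega_0\}$ is bounded independently of $b$. Hence

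$$Z\ge c\int_Le^{-p\chi(\xi)}\int_{\Omega_0}\Theta(gy)\,d\mu^p(y)\,dg .$$

Restrict $\xi$ to the sum of $T\,\Pi(p)$ and a fixed closed ball in the interior of $\mathfrak a^+$. This set has measure at least $cT^{\dim\Pi(p)}$, and $gy\to0$ on it as $T\to\infty$.

By Lemma 7, the inequalities (16) for $\deg\phi_i\le k_1$, with a small constant, imply $K\le\varepsilon^2$. Now, in a fixed cube centered at $0$, the set where finitely many bounded linear forms have sizes at most $\delta_i$ has volume at least $c\prod\min(1,\delta_i)$. To see this, partition the cube according to the values of the forms and take differences within the largest part. Therefore

$$\Theta(gy)\ge c\exp\Big(-M\sum_i(T-\alpha_i(\xi))_+\Big).$$

The integrand is thus at least $c\exp(-T\Psi_p(\xi/T))\ge c'\varepsilon^{\Lambda(p)}$, which gives the lower bound. Q.E.D.

It remains to add the true units. Let $w^0$ be a zero of $K$, and let $q$ be the number of its units with $b^0_m\ne0$.

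Consider the two polynomials in one variable $z$,

$$\prod_{b^0_m=0}(z-|b_m|^2)\qquad\text{and}\qquad\prod_{b^0_m\ne0}(z-|b_m|^2)\prod_i(z-|b_i^*|^2).$$

They are coprime near $w^0$. So there is a polynomial $e(z)$, with coefficients analytic in $w$, which equals $0$ at the roots of the first and $1$ at the roots of the second. Replacing $\phi$ by $e(|b|^2)\phi$ separates $Z_\phi$ into its two parts.

By Lemma 7, it follows that $K\asymp K'+K''$ near $w^0$. Here $K'$ is the Kullback distance from $0$ of the $p-q$ units near the vertex, and $K''$ is that of the other $q$ units from $f_0$. The exponents of $\varepsilon$ in (2) therefore add.

We use one more observation. By interpolation and averaging over $\Gamma$, an element of $V$ can have any prescribed jet at one point of a free orbit, while vanishing to any given order on finitely many other orbits. In particular each true orbit contains a unit of $w^0$, so $q\ge p_0$.

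Choose $q_1>p_0$ so that Lemma 9 holds and $c_1\Lambda(q)>p_0(M+d)$ for all $q\ge q_1$.

**Case 1: $q\ge q_1$.** For fixed $b$, the set of $a$ with $K''\le\varepsilon^2$ lies in a translate of the corresponding set for true function $0$ and radius $2\varepsilon$. By Lemma 9, the exponent of $K''$ is at least $(1+c_1)\Lambda(q)$.

The sum of two small networks is small. So Lemma 9 for widths $p$ and $q$ shows that the exponent of $K'$ is at least $\Lambda(p)-\Lambda(q)$. The total is strictly greater than $\Lambda(p-p_0)+p_0(M+d)$.

**Case 2: $p_0\le q<q_1$.** For each true unit, choose an output coordinate in which $a_i^*$ is nonzero. Then choose a unit of $w^0$ on the orbit of $b_i^*$ whose weight in that coordinate is nonzero.

By the interpolation above, some $p_0(M+d)$ components of the $Z_\phi$ have an invertible Jacobian with respect to these $p_0$ units. Use them as coordinates $u$. Then $K''\asymp|u|^2+K'''$, where $K'''$ is an analytic function of the other $q-p_0$ units.

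If $q=p_0$, the neighborhood of $w^0$ contributes at most

$$C\varepsilon^{p_0(M+d)+\Lambda(p-p_0)}T^{\dim\Pi(p-p_0)} .$$

By Lemma 9, this order is attained near the point where $\psi$ was assumed positive.

If $q>p_0$, then $K'''$ is nonzero almost everywhere. Otherwise a network with $q$ nonzero units on distinct free orbits would equal a network with $p_0$ units, which interpolation excludes. So the exponent of $K''$ exceeds $p_0(M+d)$.

For each $q<q_1$, the local exponents of $K''$ take only finitely many values, since they are read from one resolution of a polynomial ideal. The excess is therefore at least some $c_2>0$ independent of $p$. By (15), we have $\Lambda(p-p_0)-\Lambda(p-q)<c_2$ for large $p$. So these points contribute a strictly higher power of $\varepsilon$.

Finitely many such neighborhoods cover the zeros of $K$ in the support of $\psi$. Comparison with (2) gives $\lambda$ and $\ell$. This completes the proof of the Main Theorem.

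**Remark** The stability assumption cannot be dropped. Take $G=1$, $f_0=0$ and

$$X=\{z_0z_1z_2+z_3^2(z_1+z_2)+z_1^3+z_2^3=0\}\subset\mathbb C^4,\qquad\kappa=1 .$$

The cubic surface $Y$ has one singular point, of type $A_3$. Its automorphism group is finite [29], so $\Lambda(p)$ is computed as in Example 1.

Give the variables the weights $(2/3,4/3,4/3,1)$. Their sum is $13/3$, and the equation has lowest weight $10/3$. So the box with sides $t^{2/3},t^{4/3},t^{4/3},t$ has $\mu$-measure at least $ct$.

Place all the $b_m$ in this box and bound the volume of the $a_m$ as in Lemma 9. This gives

$$2\lambda\le\min_{s>0}\Big\{ps+M\sum(1-s\cdot\mathrm{weight})_+\Big\},$$

where the sum is over the odd monomials not divisible by $z_0z_1z_2$. The number of these with weight at most $k$ is asymptotic to $(45/16)k^3/12$. The corresponding count for the degree is $3k^3/12$. Hence

$$\limsup_{p\to\infty}2\lambda/\Lambda(p)\le(15/16)^{1/4}<1 .$$

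## 5 Conclusion

We have determined the largest pole of the zeta function, and its order, for wide three layered networks with finite pooling whose weights lie on the cone over a K-polystable Fano variety. The stability of the parameter space of one unit takes the place of a separate desingularization for each width. Formula (1) corresponds to the case in which the Fano variety is a point. The proof uses only that the activation function is odd and real analytic, with all odd Taylor coefficients nonzero.

Since the result covers generic true networks of any fixed size, it supplies exact leading terms against which numerical estimates of marginal likelihoods can be checked.

Two questions remain. Lemma 4 is proved by compactness, so we have no explicit bound for the width from which the formula holds. Also, the Remark shows that some stability condition is needed, but we have not shown that K-polystability of $Y$ is the weakest possible one.
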